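# Necessary and sufficient independence for identifiability in the sparse admixture model with anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the admixture model the allele frequencies of $N$ individuals at $M$ SNPs factor as $\Pi=FQ$, where $F$ describes $K$ ancestral populations and $Q$ holds the ancestry proportions. Suppose that every population has an anchor individual. Van Waaij proved that $K$, $F$ and $Q$ are identifiable if the columns of $F$ are affinely independent, and that distinct columns suffice if nobody is admixed. We determine how far independence can be weakened between these cases.

Let each individual have at most $r\ge2$ ancestries, and let every $t$ columns of $F$ be affinely independent. With $K$ unknown, this model is identifiable for all $M$ and $N$ if and only if $t\ge r^2-r+2$. The usual condition for sparse recovery, $t\ge 2r$, is therefore insufficient for every $r\ge3$. The threshold is the same for known $K\ge96r^2$, and it is $(1-o(1))K$ when $K$ and $r/\sqrt K$ tend to infinity.

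Among matrices in general position, and for large $K$, identifying almost every $F$ for every $Q$ takes exactly $2r-1$ SNPs if $K$ is known, and exactly $r^2-r+1$ SNPs if it is not. Finally, for fixed $r$ and $t\ge2r$, deciding whether $\Pi$ belongs to the model takes polynomial time if $t\ge r^2-r+2$ and is NP-complete otherwise.

## 1 Introduction

The admixture model describes the genotypes of $N$ individuals at $M$ diallelic sites by means of $K$ ancestral populations. The entry $F_{sk}\in[0,1]$ is the frequency of the reference allele at site $s$ in population $k$. The probability vector $Q_{\star i}$ gives the ancestry of individual $i$. Genotypes are independent, with
$$G_{si}\sim\operatorname{Binomial}(2,\Pi_{si}),\qquad \Pi=FQ .$$
The law of the data carries the same information as $\Pi$, so the question is whether $\Pi$ determines $F$ and $Q$.

An individual whose ancestry lies entirely in population $k$ is an *anchor* for $k$. Anchors go back to Donoho and Stodden (2004), and Cabreros and Storey (2019) brought them to the admixture model. Van Waaij (2022) proved two identifiability theorems for samples with an anchor for every population, neither of which needs $K$ to be known. If the other individuals are arbitrary, the columns of $F$ must be affinely independent, which forces $K\le M+1$. If all individuals are unadmixed, the columns need only be distinct. He closes by observing that a smaller class of matrices $Q$ permits a larger class of matrices $F$.

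We make this trade-off exact. Suppose that no individual has more than $r$ ancestries, and that every $t$ columns of $F$ are affinely independent. For known $F$, the condition $t\ge2r$ determines $Q$; this is the spark condition of Donoho and Elad (2003). The anchors place every column of $F$ among the columns of $\Pi$, and $2r$ is the right value in van Waaij's case $r=1$. So one might expect $2r$ to be the answer. However, we are not told which individuals are the anchors, and this makes the threshold quadratic. For $r\ge2$ we prove the following.

1. The condition $t\ge r^2-r+2$ is sufficient, with $K$ unknown (Theorem 1). It is necessary even for known $K$, once $K\ge96r^2$, $M\ge t-1$ and $N\ge2K$ (Theorem 2).
2. If $K$ and $r/\sqrt K$ tend to infinity, then identifiability for all $M,N$ needs $t\ge(1-o(1))K$ (Theorem 3). In this range van Waaij's independence condition is asymptotically optimal, although $r$ may be a vanishing fraction of $K$.
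3. Not knowing $K$ has a price. Among matrices in general position, and for large $K$, it raises the number of SNPs needed to identify almost every $F$, for every $Q$, from $2r-1$ to $r^2-r+1$ (Theorems 4 and 5).
4. For fixed $r$ and $t\ge2r$, the identifiability threshold also separates polynomial time from NP-completeness for exact fitting (Theorem 6).

The closest earlier work is that of Nadisic, Vandaele, Cohen and Gillis (2020), who combined anchors with sparsity. We discuss it in Section 2.1. The sufficiently scattered condition (see Fu, Huang and Sidiropoulos, 2018) weakens the anchor condition but keeps full rank. Arora, Ge, Kannan and Moitra (2012) and Abdolali and Gillis (2021) allow dependent columns, provided none lies in the convex hull of the others. In dictionary learning the spark condition does give uniqueness, given a bound on $K$ and many samples on each of a suitable family of supports (Garfinkle and Hillar, 2019). Here only the anchors are guaranteed to be in the sample. Vandermeulen and Saitenmacher (2022) use $t$-wise independence for a similar interpolation in a different model, mixtures with grouped samples.

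**Notation.** We write $e_i$ for a unit vector, $A_{\star j}$ for a column of $A$, and $A'$ for the transpose. The *column set* of a matrix is the set of its columns. An *$r$-mixture* of a set $X$ is a convex combination of at most $r$ points of $X$. A property holds *generically* if it holds outside a Lebesgue null set.

## 2 Identifiability

We use the definitions of van Waaij (2022). Let $\mathcal F_K=[0,1]^{M\times K}$, and let $\mathcal Q_K$ consist of the $K\times N$ matrices whose columns are probability vectors. Two pairs $(F,Q)$ are *equivalent* if they differ only by a relabelling of the populations. A model $\mathcal M\subseteq\bigcup_K\mathcal F_K\times\mathcal Q_K$ is *identifiable* if any two of its pairs with the same product are equivalent.

Let $\mathcal F_K^t$ consist of the $F\in\mathcal F_K$ in which any $t$ or fewer columns are affinely independent. Let $\mathcal Q_K^r$ consist of the $Q\in\mathcal Q_K$ that have $e_1,\dots,e_K$ among their columns and at most $r$ nonzero entries in every column. Put
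$$\mathcal M(r,t)=\bigcup_{K\ge1}\mathcal F_K^t\times\mathcal Q_K^r .$$
Van Waaij's models $\mathcal M'$ and $\mathcal M'''$ are $\mathcal M(\infty,\infty)$ and $\mathcal M(1,2)$.

**Definition.** Two different finite sets $X,Y\subset\mathbb R^M$ are *twins* if every point of $X$ is an $r$-mixture of $Y$ and every point of $Y$ is an $r$-mixture of $X$.

**Lemma 1.** *Let $F^1\in\mathcal F_{K_1}$ and $F^2\in\mathcal F_{K_2}$ have column sets $X$ and $Y$.*

*(a) If $F^1Q^1=F^2Q^2$ with $Q^j\in\mathcal Q^r_{K_j}$, then $X$ and $Y$ are equal or twins.*

*(b) If $X$ and $Y$ are twins, neither matrix has a repeated column, and $N\ge|X\cup Y|$, then such $Q^1,Q^2$ exist. The two pairs are not equivalent.*

*(c) If $F\in\mathcal F_K^{2r}$, then $Q\mapsto FQ$ is injective on $\mathcal Q_K^r$.*

*Proof.* (a) Because of the anchors, every point of $X\cup Y$ is a column of the product. Every such column is an $r$-mixture of $X$ and of $Y$.

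(b) Let $\Pi$ have column set $X\cup Y$. Write each column as an $r$-mixture of $X$, using a unit vector when the column belongs to $X$. This gives $Q^1$, and $Q^2$ is obtained in the same way.

(c) If $FQ^1=FQ^2$, a nonzero column of $Q^1-Q^2$ would be an affine dependence among at most $2r$ columns of $F$. ∎

### 2.1 The criterion of Nadisic et al.

In our terms, Nadisic et al. (2020) look for a smallest set of columns of $\Pi$ of which all columns are $r$-mixtures. They show that this problem is NP-complete. They also give an algorithm that recovers $F$ if no column of $F$ is an $r$-mixture of the other points of the column set of $\Pi$.

This is a joint condition on $F$ and $Q$. It holds throughout $\mathcal M(r,r^2+1)$, because an $r$-mixture of $r$-mixtures is an $r^2$-mixture. For $r\ge2$ it does not hold throughout $\mathcal M(r,r^2)$. To see this, take as populations $r^2$ affinely independent points and their centroid. Split the $r^2$ points into $r$ groups of size $r$, and add one individual at the centroid of each group.

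Failure of their criterion does not by itself produce a second factorization in the model. The next theorem shows that the example just given has none.

### 2.2 Sufficient conditions for identifiability

**Theorem 1.** *If $r\ge1$ and $t\ge r^2-r+2$, then $\mathcal M(r,t)$ is identifiable.*

*Proof.* Let $(F,Q)\in\mathcal M(r,t)$, and let $X$ be the column set of $F$. List the distinct columns of $\Pi=FQ$ in increasing lexicographic order as $z_1,\dots,z_n$. Start with $S=\emptyset$ and apply the following rule for $j=1,\dots,n$.

> Add $z_j$ to $S$, unless $z_j$ is a convex combination, with positive weights, of at most $r$ other points $z_i$, at least one of which is already in $S$.

We claim that $S=X\cap\{z_1,\dots,z_j\}$ after step $j$. Suppose that this holds after step $j-1$.

If $z_j\notin X$, then $z_j$ is a convex combination, with positive weights, of at most $r$ points of $X$. One of them is lexicographically smaller than $z_j$, and so lies in $S$. Hence $z_j$ is not added.

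Now let $z_j\in X$, and suppose that it is not added. One point in the combination is some $x\in X\setminus\{z_j\}$. Replace each of the other points, of which there are at most $r-1$, by its expression as an $r$-mixture of $X$. This writes $z_j$ as a convex combination of at most $1+r(r-1)$ points of $X$, with positive weight on $x$. We obtain a nontrivial affine dependence among at most $r^2-r+2$ points of $X$, a contradiction.

So $\Pi$ determines $X$. The columns of $F$ are distinct, so $\Pi$ determines $K$, and $F$ up to relabelling. Since $r^2-r+2\ge2r$, Lemma 1(c) determines $Q$. ∎

In particular, $r^2-r+1$ SNPs suffice for any number of populations in general position.

## 3 Necessary conditions

A small example shows how twins arise. Let $c_0,\dots,c_3$ be the points $(0,0),(1,0),(1,1),(0,1)$, and put
$$v_0=\tfrac15(2,1),\quad v_1=\tfrac15(4,2),\quad v_2=\tfrac15(3,4),\quad v_3=\tfrac15(1,3).$$
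Then $v_i=\frac12(c_i+v_{i+1})$, with indices modulo 4. So for $r=2$ the four corners together with $v_0,v_2$ are a twin of the four corners together with $v_1,v_3$. Neither set contains three collinear points.

For general $r$ we replace this 4-cycle by a directed graph that creates no short dependence. The proofs use the two lemmas of Appendix A.

**Theorem 2.** *Let $r\ge2$, $2\le t\le r^2-r+1$, $K\ge96r^2$, $M\ge t-1$ and $N\ge2K$. Then $\mathcal F_K^t\times\mathcal Q_K^r$ contains two pairs with the same product whose matrices $F$ have different column sets. In particular it is not identifiable.*

*Proof.* Put $q=r-1$, so that $t\le q^2+q+1$.

*The graph.* Choose a prime $p$ with $2q<p<4q$. The vertex set is $L=\mathbb Z_4\times\mathbb Z_p^2$. We call the first coordinate of a vertex its layer, and call the vertex even or odd according to its layer. Let $A_i=\{0,\dots,q-1\}$ for even $i$, and $A_i=\{q,\dots,2q-1\}$ for odd $i$. The $q$ successors of a vertex are
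$$\Gamma(i,u)=\{(i+1,\ u+(a,a^2)):a\in A_i\}.$$
The graph has two properties.

(i) Two different vertices have at most one common successor.

(ii) For every $v$, the sets $\Gamma(w)$ with $w\in\Gamma(v)$ are pairwise disjoint.

Both come from the Sidon property of the parabola (Erdős and Turán, 1941). For (i), a nonzero value of $(a-b,a^2-b^2)$ determines $a$ and $b$, since $p$ is odd. For (ii), the value of $(a+b,a^2+b^2)$ determines $\{a,b\}$, and $A_i\cap A_{i+1}=\emptyset$.

*The twins.* Choose generic $\lambda_{vw}\in(0,1/q)$, and define vectors in $\mathbb R^L$ by
$$c_v=e_v-\sum_{w\in\Gamma(v)}\lambda_{vw}e_w. \tag{1}$$
Their coordinate sums are positive. Let
$$X=\{c_v:v\in L\}\cup\{e_v:v\text{ even}\},\qquad Y=\{c_v:v\in L\}\cup\{e_v:v\text{ odd}\}.$$
By (1), each $e_v$ is a positive combination of $c_v$ and $q$ unit vectors of the other parity. So every vector of either set is a positive combination of at most $r$ vectors of the other. No two vectors of $X\cup Y$ are proportional.

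*Independence.* We show that any $q^2+q+1$ vectors of $X$ are linearly independent. The proof for $Y$ is the same with the parities exchanged.

Take the vectors $c_v$ for $v\in W_0$ and $e_v$ for $v\in I$, where $I$ consists of even vertices and $|W_0|+|I|\le q^2+q+1$. Suppose that they are dependent. Then the $c_v$ become dependent when the coordinates in $I$ are deleted. By Lemma 2(a), some $W\subseteq W_0$ satisfies
$$|\overline W\setminus I|<|W|,\qquad\text{where }\overline W=W\cup\Gamma(W). \tag{2}$$
In particular $|\overline W|\le q^2+q$.

Let $W_{\rm ev}$ be the set of even vertices of $W$. The set $\overline W\setminus I$ contains the odd vertices of $W$ and, disjointly from them, $\Gamma(W_{\rm ev})\setminus W$. So (2) gives $|\Gamma(W_{\rm ev})\setminus W|<|W_{\rm ev}|$. Hence the part $U$ of $W$ in one of the two even layers satisfies
$$|E|<|U|,\qquad\text{where }E=\Gamma(U)\setminus W .$$

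Choose $v\in U$ to minimize $\delta=|\Gamma(v)\cap E|$. Since $|U|>|E|\ge\delta$, we can pick $\delta+1$ vertices of $U$. Each has $q$ successors, at least $\delta$ of them in $E$. By (i) and inclusion–exclusion,
$$|E|\ge(\delta+1)\delta-\binom{\delta+1}2=\binom{\delta+1}2,\qquad |\Gamma(U)|\ge(\delta+1)q-\binom{\delta+1}2 .$$
Moreover $q-\delta$ successors of $v$ lie in $W$. By (ii), these have $q(q-\delta)$ successors in total, in a layer that meets neither $U$ nor $\Gamma(U)$. Therefore
$$|\overline W|\ge|U|+|\Gamma(U)|+q(q-\delta)\ge1+(\delta+1)q+q(q-\delta)=q^2+q+1,$$
a contradiction.

*Conclusion.* We have $|X|=|Y|=6p^2\le K$. Add the same $K-6p^2$ unit vectors, in new coordinates, to both sets. Lemma 3 turns the enlarged sets into twins in $(0,1)^M$, in each of which every $t$ points are affinely independent. Lemma 1(b) finishes the proof. ∎

When $r$ is much larger than $\sqrt K$, almost full independence is needed.

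**Theorem 3.** *Let $m$ be an integer with $10<m\le\sqrt K$. Let $r\ge3m\sqrt K$, $2\le t\le(1-10/m)K$, $M\ge t-1$ and $N\ge2K$. Then $\mathcal F_K^t\times\mathcal Q_K^r$ is not identifiable.*

*Proof.* Choose a prime $p$ with $\sqrt K\le p\le2\sqrt K$, and a set $J\subseteq\mathbb Z_p^2$ of size $K-p$. Define a matrix $B$ with rows indexed by $J$ and columns indexed by $\mathbb Z_p\times\{0,1\}$. Its entry in row $(\alpha,\beta)$ and column $(a,i)$ is a generic positive number if $a\in\{\alpha+j\beta:0\le j<m\}$, and zero otherwise. Each column has at most $mp$ nonzero entries. We claim that
$$\text{if } g\in\mathbb R^{2p}\text{ has at least }p\text{ nonzero entries, then }Bg\text{ has at least }t. \tag{3}$$

We use two-point sampling (Chor and Goldreich, 1989). The set $D=\{a:g_{(a,0)}=g_{(a,1)}=0\}$ has at most $p/2$ elements. For uniform $(\alpha,\beta)\in\mathbb Z_p^2$, the $m$ variables $\alpha+j\beta$ are uniform and pairwise independent. The number of them in $D$ has mean at most $m/2$ and variance at most $m/4$. By Chebyshev's inequality, all of them lie in $D$ with probability at most $1/m$.

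So at most $p^2/m$ rows of $B$ have support disjoint from that of $g$. By Lemma 2(b), fewer than $2p$ other rows are orthogonal to $g$. The number of nonzero entries of $Bg$ is therefore at least
$$K-3p-p^2/m\ \ge\ K-6\sqrt K-4K/m\ \ge\ (1-10/m)K ,$$
which proves (3).

Let $H$ be the $p\times p$ matrix with entries $\varepsilon/(i+j)$, where $\varepsilon>0$ is so small that all row sums are below 1. By Cauchy's determinant formula, all square submatrices of $H$ are nonsingular. Define matrices $U,V$ with $p$ columns each by
$$R=\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad (U\ \ V)=B(I-R)^{-1}.$$
All entries of $(I-R)^{-1}=\sum_{j\ge0} R^j$ are positive, and hence so are all entries of $U$ and $V$. Let $X$ consist of the unit vectors of $\mathbb R^J$ and the columns of $U$. Define $Y$ in the same way from $V$. We have
$$(U\ \ V)=B+(VH\ \ UH).$$
So every vector of either set is a positive combination of at most $(m+1)p\le r$ vectors of the other.

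Let $f\in\mathbb R^p$ be nonzero. Then $Uf=Bg$, where $(I-R)g=(f,0)$. This forces $g=(h,Hh)$ with $h\ne0$. If $h$ has $j$ nonzero entries, then $Hh$ has at most $j-1$ zero entries. So $g$ has more than $p$ nonzero entries, and by (3), $Uf$ has at least $t$. It follows that every nontrivial linear relation in $X$ has more than $t$ terms. The same holds for $Y$.

A subspace of dimension $p$ contains a vector with at least $p$ nonzero entries. So (3) gives $\dim\ker B<p$, and $(U\ \ V)$ has rank greater than $p$. Some column of $V$ is therefore proportional to no vector of $X$. Both sets have $K$ elements, and Lemmas 3 and 1(b) apply. ∎

Let $t(r,K)$ be the least $t\ge1$ for which $\mathcal F_K^t\times\mathcal Q_K^r$ is identifiable for all $M$ and $N$.

**Corollary.** *Let $r\ge2$. Then $t(r,K)=r^2-r+2$ for $K\ge96r^2$, and $t(r,K)/K\to1$ when $K\to\infty$ and $r/\sqrt K\to\infty$. For all $K$, the value $t(r,K)$ is within an absolute constant factor of $\min(K,r^2)$.*

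*Proof.* Theorem 1 gives $t(r,K)\le r^2-r+2$. It also gives $t(r,K)\le K$, because $\mathcal F_K^t=\mathcal F_K^K$ for $t\ge K$. The first two claims now follow from Theorems 2 and 3. For the last, only the case $384\le K<96r^2$ needs an argument. Since $t(r,K)$ is nondecreasing in $r$, we may apply the first claim with $\lfloor\sqrt{K/96}\rfloor$ in place of $r$. ∎

### 3.1 Discussion of the conditions

Twins have the same convex hull, so one of them must contain a point that is not extreme. If one assumes that no population lies in the convex hull of the others, then Lemma 1 shows that $t\ge2r$ suffices. The quadratic threshold concerns models that allow an ancestral population to be a mixture of many others. The counterexamples also use specially chosen matrices $Q$, as the definition of identifiability permits.

Van Waaij's remaining model, $\mathcal M''$, has anchor SNPs and linearly independent rows of $Q$. There sparsity allows no weakening of independence. Suppose that $v'Q=0$ with $v\ne0$, and that $F$ has anchor SNPs and all entries below 1. Put $D=I+\varepsilon\operatorname{diag}(v)$. For small $\varepsilon$, the pairs $(FD^{-1},DQ)$ lie in $\mathcal F_K\times\mathcal Q_K$ and have the same product, the same zeros and the same independent sets of rows. There are infinitely many of them, so they are not all equivalent.

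## 4 Known and unknown numbers of populations

We now ask how many SNPs a typical $F$ needs. Say that $F\in\mathcal F_K$ is *identified in* a model if, for every $N$ and every $Q\in\mathcal Q_K^r$, each pair of the model with product $FQ$ is equivalent to $(F,Q)$.

Almost every $F$ is in general position, meaning that $F\in\mathcal F_K^{M+1}$. So we compare the model $\mathcal F_K^{M+1}\times\mathcal Q_K^r$, in which $K$ is known, with $\mathcal M(r,M+1)$, in which it is not. The next theorem settles the first of these, in a slightly stronger form.

**Theorem 4.** *Let $r\ge2$. If $M\ge2r-1$, then almost every $F\in\mathcal F_K$ is identified in $\bigcup_{K'\le K}\mathcal F_{K'}\times\mathcal Q^r_{K'}$. If $M\le2r-2$ and $K\ge M+3$, then no $F\in\mathcal F_K$ is identified, even in $\{F\}\times\mathcal Q_K^r$.*

*Proof.* Let $M\ge2r-1$. Almost every $F$ lies in $\mathcal F_K^{2r}$. By Lemma 1(a) and (c), it suffices to show that its column set $X$ almost never has a twin $Y$ with $|Y|\le K$.

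For such a twin put $n=|X\setminus Y|$ and $T=(X\setminus Y)\cup(Y\setminus X)$. Then $n\ge1$ and $|T|\le2n$. Each $z\in T$ is an $r$-mixture $z=\sum_wP_{zw}w$ of other points of $X\cup Y$.

Let $P_T$ be the restriction of $P$ to $T\times T$. We check that $I-P_T$ is invertible. Otherwise there is a nonzero $h$ with $P_Th=h$. Every point of the set on which $|h|$ is maximal then puts all its weight on other points of that set. This is impossible for the lexicographically smallest point of the set.

We can therefore solve for the points of $T$. They are rational functions of the points of $X\cap Y$ and of the weights. The number of free parameters is at most
$$(K-n)M+2n(r-1)<KM .$$
There are finitely many choices of labels and supports, so the exceptional $F$ form a null set.

The second claim is the linear case of the van Kampen–Flores theorem, and we recall the argument. The affine dependences among $M+3\le2r+1$ columns of $F$ form a space of dimension at least 2. On its unit sphere, consider the vectors with more than $r$ positive entries and those with more than $r$ negative entries. These two sets are open, disjoint and antipodal, so they do not cover the connected sphere.

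A vector outside both sets gives different probability vectors $a,b$, each with at most $r$ nonzero entries, such that $Fa=Fb$. The matrices $Q^1=(I\ \ a)$ and $Q^2=(I\ \ b)$ then give inequivalent pairs with the same product. ∎

**Theorem 5.** *Let $r\ge2$. If $M\ge r^2-r+1$, then every $F$ in general position is identified in $\mathcal M(r,M+1)$. If $M\le r^2-r$ and $F$ is uniform on $\mathcal F_K$, then, with probability tending to one as $K\to\infty$, $F$ is not identified in $\mathcal M(r,M+1)$.*

*Proof.* The first claim is Theorem 1. For the second, put $t=r^2-r+1\ge M+1$. We construct a set $X$ that still has a twin in general position after any small perturbation.

*The twins.* Let $\Omega=\mathbb Z_3^{r(r-1)}$, with basis $g_{ij}$ for $1\le i\le r-1$ and $1\le j\le r$. The *blocks of* $x\in\Omega$ are the $r-1$ sets $\{x+g_{i1},\dots,x+g_{ir}\}$. They are pairwise disjoint and avoid $x$. A nonzero difference $g_{ij}-g_{ik}$ determines $i,j,k$. So two blocks with different labels $(x,i)$ share at most one element.

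For each block $T$ and each $w\in T$, choose a generic $\lambda_{Tw}\in(0,1/r^2)$. Define vectors in $\mathbb R^\Omega$ by
$$y_T=\sum_{w\in T}\lambda_{Tw}e_w,\qquad c_x=e_x-\sum_{T\text{ a block of }x}y_T .$$
Let $X$ consist of all $c_x$ and $e_x$, and let $Y$ consist of all $c_x$ and $y_T$. These vectors have positive coordinate sums, and no two are proportional. Every vector of either set is a positive combination of at most $r$ vectors of the other.

*Any $t$ vectors of $Y$ are linearly independent.* Take $c_x$ for $x\in U_0$ and $y_T$ for $T\in\mathcal V_0$, with $|U_0|+|\mathcal V_0|\le t$. Without changing the span, replace each of these $c_x$ by
$$\tilde c_x=e_x-\sum_{T\text{ a block of }x,\ T\notin\mathcal V_0}y_T .$$
Now no parameter occurs twice, so Lemma 2(a) applies. If the vectors are dependent, there are $U\subseteq U_0$ and $\mathcal V\subseteq\mathcal V_0$ such that the union $R$ of the corresponding supports satisfies
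$$|R|<|U|+|\mathcal V|\le t .$$
Since $U\subseteq R$, the family $\mathcal V$ is not empty. Let $m\ge|\mathcal V|\ge1$ be the number of blocks contained in $R$, and let $d_w$ of them contain $w$. Cauchy–Schwarz gives Corrádi's inequality
$$(mr)^2\le|R|\sum_w d_w^2\le|R|\,m(m+r-1).$$
As $|R|\le r^2-r$, this implies $m\le(r-1)^2$. Hence
$$mr^2-(m+r-1)^2=(m-1)\big((r-1)^2-m\big)\ge0,$$
and Corrádi's inequality gives $|R|\ge m+r-1$. Therefore $|U|+|\mathcal V|\ge m+r$, and so $|U|\ge r$.

The elements of $U$ thus have at least $r(r-1)$ blocks in total. At most $m$ of these are contained in $R$, and the others must belong to $\mathcal V_0\setminus\mathcal V$. It follows that
$$t\ge|U|+|\mathcal V|+r(r-1)-m\ge r^2,$$
a contradiction.

*Perturbation.* Map $X$ and $Y$ into $(0,1)^M$ by Lemma 3, keeping the names of the points. They become twins, and $Y$ is in general position. Each $e_x$ is a convex combination, with positive weights, of $t$ points of $X$, namely $c_x$ and the $e_w$ with $w$ in a block of $x$. These $t$ points come from linearly independent vectors, so they affinely span $\mathbb R^M$.

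When the points of $X$ move slightly, the weights can therefore be adjusted continuously and stay positive. For each block $T$ of $x$, redefine $y_T$ as the normalized part of this combination that belongs to $T$. Each block belongs to only one $x$, so these definitions do not conflict. Hence there are disjoint balls in $(0,1)^M$ around the points of $X$ with the following property. Every set $\tilde X$ with one point in each ball has a twin $\tilde Y$ in general position, depending continuously on $\tilde X$.

With probability tending to one, every ball contains a column of $F$. Choose one column in each ball to form $\tilde X$, and let $Z$ be the set of remaining columns. For each of the finitely many choices of column indices, the remaining columns are uniform and independent of the chosen ones. So almost surely $\tilde Y\cup Z$ is in general position. It is a twin of $\tilde X\cup Z$, and Lemma 1(b) applies. ∎

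The competing factorization has $K+(r-2)|\Omega|$ populations. So the conclusion holds even if $K$ is known up to an additive error of $(r-2)|\Omega|$, which depends only on $r$.

## 5 Finding the anchors

**Theorem 6.** *Fix $r\ge1$ and $t\ge2r$. Consider the problem of deciding whether a given rational matrix $\Pi$ equals $FQ$ for some $(F,Q)\in\mathcal M(r,t)$. If $t\ge r^2-r+2$, it can be solved, and $(F,Q)$ found, in polynomial time. Otherwise it is NP-complete.*

*Proof.* Call a set $S$ of columns of $\Pi$ *valid* if any $t$ or fewer of its points are affinely independent and every column is an $r$-mixture of $S$. For $\Pi$ with entries in $[0,1]$, the problem asks whether a valid set exists. Validity can be checked in polynomial time, so the problem is in NP. If $t\ge r^2-r+2$, the rule in the proof of Theorem 1 produces the only candidate, using polynomially many linear programs.

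Now let $2r\le t\le r^2-r+1$, so that $r\ge3$ and $t\ge6$. We reduce from 3-SAT, with distinct clauses that each contain three different variables.

*Construction.* Fix the sets $X,Y\subset\mathbb R^L$ of size $6p^2$ from the proof of Theorem 2. Take the parameters rational, and scale all vectors to have coordinate sum 1. Fix an even vertex $v$ and a vertex $w_0\in\Gamma(v)$.

For each variable $i$, take a copy $X_i,Y_i$ in coordinates of its own. Let $a_i\in X_i$ and $b_i\in Y_i$ be the copies of $e_v$ and $e_{w_0}$. They stand for the values true and false.

For each clause $j$, let $f_{j1},f_{j2},f_{j3}$ be the vectors $a_i$ or $b_i$ that falsify its three literals. In $t-4$ new coordinates, choose $t-3$ vectors $\varepsilon_{j\ell}$ whose only linear relation is that their sum is zero. Put
$$u_{j\ell}=\tfrac13(f_{j1}+f_{j2}+f_{j3})+\varepsilon_{j\ell}.$$

The data consist of all points of the sets $X_i\cup Y_i$ and all $u_{j\ell}$. Let $\sigma_i$ be the sum of the coordinates belonging to variable $i$. Then $\sum_i\sigma_i=1$ on the data, so linear and affine independence agree. Shrinking and translating the data into the unit cube gives $\Pi$.

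*A satisfying assignment gives a valid set.* Let $S$ contain all $u_{j\ell}$, the set $X_i$ for each true variable, and the set $Y_i$ for each false one. Every data point is an $r$-mixture of $S$. In a nontrivial linear relation among points of $S$, the $t-3$ vectors of a clause have a common coefficient. We distinguish cases by the number of clauses for which it is nonzero.

- With no such clause, there is a relation within one $X_i$ or $Y_i$, and it has more than $t$ terms.
- With one such clause $j$, each of the three $f_{jk}$ is expressed by vectors of its own variable. One of them is not in $S$ and needs at least two vectors. So there are at least $(t-3)+4$ terms.
- With two such clauses, their contributions do not cancel, because the clauses differ. So there are at least $2(t-3)+1>t$ terms.
- With three or more, there are at least $3(t-3)>t$ terms.

Thus $S$ is valid.

*A valid set $S$ gives a satisfying assignment.* Projection onto the coordinates of clause $j$ shows that each $u_{j\ell}$ is an extreme point of the data. So $u_{j\ell}\in S$.

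Suppose that $a_i\notin S$. Then $a_i$ is an $r$-mixture of other points, all in $S$. These points lie in $X_i\cup Y_i$, because $\sigma_i=1$ there and $\sigma_i\le1/3$ elsewhere. Apart from $e_v$, only $c_v$ has a positive $v$-coordinate, so $c_v$ is used. For each $w\in\Gamma(v)$, its negative $w$-coordinate must be cancelled by $e_w$ or $c_w$. This accounts for all $r$ points. No $c_w$ can be used, since nothing would cancel its negative coordinates. Hence $b_i\in S$.

Declare variable $i$ true if $a_i\in S$, and false otherwise. If clause $j$ were violated, $S$ would contain $f_{j1},f_{j2},f_{j3}$ and the $t-3$ vectors $u_{j\ell}$. These $t$ vectors are dependent, contradicting validity. ∎

## A Generic vectors

Part (a) of the first lemma is the classical link between generic rank and matchings; see Edmonds (1967).

**Lemma 2.** *Consider finitely many vectors whose nonzero entries are distinct variables, except that one entry of each vector may be the constant 1. For all values of the variables outside a proper algebraic set, the following hold.*

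*(a) A subfamily is linearly dependent if and only if, for some $j$, it has $j$ members whose supports together contain fewer than $j$ coordinates. The same is true after deleting any set of coordinates.*

*(b) Let $g\ne0$ be any vector, with support $W$. Fewer than $|W|$ of the vectors whose supports meet $W$ are orthogonal to $g$.*

*Proof.* (a) Such $j$ members are dependent. If there are none, Hall's theorem assigns distinct coordinates to the members, each within its own support. The corresponding minor is a nonzero polynomial, because its nonzero terms are distinct monomials. There are finitely many subfamilies and sets of coordinates to consider.

(b) Restrict all vectors to $W$, and suppose that $|W|$ nonzero restrictions are orthogonal to $g$. They are dependent. A minimal dependent subfamily, of size $j$, has rank $j-1$. By (a) and minimality, it is supported on at most $j-1$ coordinates. So it spans all vectors on those coordinates, and $g$ vanishes there. This contradicts the definition of $W$. ∎

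**Lemma 3.** *Let $Z\subset\mathbb R^n$ be a finite set of vectors with positive coordinate sums, and let $M\ge1$. There is a map $\varphi:Z\to(0,1)^M$ with the following properties.*

*(a) If $z\in Z$ is a positive combination of some vectors of $Z$, then $\varphi(z)$ is a convex combination of their images, with positive weights.*

*(b) Any $M+1$ or fewer linearly independent vectors of $Z$ have affinely independent images. In particular, vectors that are not proportional have different images.*

*Proof.* Divide each vector by its coordinate sum. Positive combinations become convex combinations, and linear independence becomes affine independence. A generic linear map to $\mathbb R^M$ preserves the affine independence of finitely many given sets of at most $M+1$ points. Finally, shrink and translate the image into $(0,1)^M$. ∎

## References

- Abdolali, M. and Gillis, N. (2021). Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. arXiv:2007.11446.
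- Arora, S., Ge, R., Kannan, R. and Moitra, A. (2012). Computing a nonnegative matrix factorization – provably. *Proceedings of STOC*.
- Cabreros, I. and Storey, J. D. (2019). A likelihood-free estimator of population structure bridging admixture models and principal components analysis. *Genetics* 212.
- Chor, B. and Goldreich, O. (1989). On the power of two-point based sampling. *Journal of Complexity* 5.
- Donoho, D. and Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS* 100.
- Donoho, D. and Stodden, V. (2004). When does non-negative matrix factorization give a correct decomposition into parts? *Advances in Neural Information Processing Systems* 16.
- Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards* 71B.
- Erdős, P. and Turán, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society* 16.
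- Fu, X., Huang, K. and Sidiropoulos, N. D. (2018). On identifiability of nonnegative matrix factorization. arXiv:1709.00614.
- Garfinkle, C. J. and Hillar, C. J. (2019). On the uniqueness and stability of dictionaries for sparse representation of noisy signals. arXiv:1606.06997.
- Nadisic, N., Vandaele, A., Cohen, J. E. and Gillis, N. (2020). Sparse separable nonnegative matrix factorization. arXiv:2006.07553.
- Vandermeulen, R. A. and Saitenmacher, R. (2022). Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164.
- van Waaij, J. (2022). Necessary and sufficient conditions for identifiability in the admixture model. arXiv:2202.05540.
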